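\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Conditional Lower Bounds on the Cost of Sequential Lateration,\\ With and Without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential lateration embeds a graph in $\R^p$ by starting from a clique of $p+1$ nodes and repeatedly placing a node that has $p+1$ placed neighbors. The variants analyzed by Arias-Castro and Vishwanath (2023) find the starting clique by exhaustive search, at a cost that they put at $n^{p+2}$ for $n$ nodes. We show that this exponent can be lowered in some dimension if and only if satisfiability of general Boolean circuits can be decided exponentially faster than by brute force. The same holds for the elementary bound $O(m^{(p+3)/2})$ on graphs with $m$ edges, whose exponent is therefore conditionally optimal in every dimension. We then turn to noise. For $p\ge2$, under the strong exponential time hypothesis, a variant based on classical lateration that lowers the exponent $p+2$ must sometimes turn exponentially small noise into constant error. This is so even if it is handed a valid ordering, and even on inputs where another ordering is polynomially stable. Finally, on graphs of bounded degree, the quadratic cost of exhaustive search is optimal under the same hypothesis on circuits, and for $p\ge3$ this holds already for geometric graphs.
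\end{abstract}

\section{Introduction}

Recovering a point set from some of its pairwise distances is the common core of multidimensional scaling, sensor network localization and molecular conformation. The problem is hard in general, and lateration graphs \cite{eren,aspnes} are the standard class on which it is tractable. Arias-Castro \& Vishwanath \cite{AV} proved that, on such graphs, sequential lateration is also stable to small noise.

Their procedure has two unattractive features. It searches through all $(p+1)$-tuples of nodes for a place to start, and the constants in its perturbation bound are exponential in the number of nodes. One may hope that a more clever variant would find a starting point quickly, or at least would quickly trade a poor one for a good one. We show that, in the worst case and under standard hypotheses, neither is possible.

\subsection{Setting}
\label{sec:setting}

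The dimension $p\ge1$ is fixed, constants may depend on it, and we write $q:=p+1$. Consider a graph $\cG=(\cV,\cE)$ with $\cV=[n]$ and $m$ edges. An ordering of its nodes is \emph{laterative} if the first $q$ form a clique and every later node has at least $q$ earlier neighbors. A graph that has such an ordering is a \emph{lateration graph}. The edges carry dissimilarities
\begin{equation}
\label{model}
d_{ij}^2=\|x_i-x_j\|^2+\eps_{ij},\qquad (i,j)\in\cE,
\end{equation}
where the latent points $x_1,\dots,x_n\in\R^p$ are in general position, meaning that any $q$ of them are affinely independent. We set $\|\eps\|^2:=\sum_{(i,j)\in\cE}\eps_{ij}^2$. The \emph{error} of an embedding $y_1,\dots,y_n$ is
\[
\min_g\sum_{i\in[n]}\|y_i-g(x_i)\|^2,
\]
where $g$ ranges over the rigid transformations.

The \emph{ordering problem} asks for a laterative ordering, given a lateration graph and its noiseless squared dissimilarities, written with $O(\log n)$ bits each. Any variant of sequential lateration that starts from a clique solves this problem along the way.

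A set of nodes is \emph{closed} if every node outside it has at most $p$ neighbors in it. The \emph{closure} of a set is its smallest closed superset. A \emph{seed} is a clique of $q$ nodes, and it is \emph{spanning} if its closure is $\cV$. The spanning seeds are exactly those that begin a laterative ordering. In particular, when $n>q$, a spanning seed lies in a clique of $q+1$ nodes.

Our lower bounds rest on two hypotheses. The size of a circuit is its number of inputs, gates and wires.
\begin{itemize}
\item The \emph{circuit hypothesis} states that there is no $\delta>0$ for which satisfiability of Boolean circuits with $\ell$ variables and size $s$ can be decided in time $2^{(1-\delta)\ell}s^{O(1)}$.
\item The \emph{strong exponential time hypothesis} (SETH) \cite{IP} implies the same statement for formulas in conjunctive normal form (CNF). This consequence is all that we use.
\end{itemize}
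SETH implies the circuit hypothesis. A refutation of the circuit hypothesis would also prove that $\mathsf{NEXP}\not\subset\mathsf{P/poly}$ \cite{williams}. Algorithms are deterministic and run on a word RAM. The proofs apply equally to bounded-error algorithms under the randomized forms of the hypotheses.

\subsection{Methods and earlier work}
\label{sec:methods}

A \emph{run} of sequential lateration consists of a laterative ordering and, for each node after the seed, a set of at least $q$ earlier neighbors, its \emph{landmarks}. As in \cite{AV}, the seed is embedded by classical scaling and the other nodes by classical lateration \cite{dST,AJP}. Given landmarks $y_i$ and dissimilarities $d_i$, the latter returns the point $y$ that minimizes
\begin{equation}
\label{classical}
\sum_i\big(\|y-y_i\|^2-d_i^2-\mu\big)^2
\end{equation}
jointly with $\mu\in\R$. This is a linear least squares problem, since $\|y\|^2$ can be absorbed in $\mu$. With exactly $q$ affinely independent landmarks, all the terms vanish at the minimum.

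We call a run \emph{$(A,\sigma)$-stable} for a latent configuration if its error is at most $A\|\eps\|^2$ whenever $\|\eps\|\le\sigma$. The proof of \cite[Th 2.1]{AV} gives values of $A$ and $1/\sigma$ that are exponential in $n$. That result covers the `first' variant, which stops at the first spanning seed, the `best' variant, which tries them all, and everything in between.

\subsubsection*{The search for a seed}

The cost $n^{p+2}$ quoted in \cite[Sec 2]{AV} for the full search comes from charging $O(n)$ to each tuple. In terms of edges, the seeds can be listed in time $O(m^{q/2})$ \cite{CN} and a closure can be computed in time $O(m)$. The ordering problem is thus solved in time
\begin{equation}
\label{upper}
O\big(m^{(p+3)/2}\big).
\end{equation}
If the degrees are bounded there are $O(n)$ seeds, and the time is $O(n^2)$.

The closest lower bound that we know of is due to Lavor~et~al.~\cite{lavor}; see also \cite{cassioli}. They show, by reduction from the clique problem, that deciding whether such an ordering exists is NP-complete when the dimension is part of the input. A reduction of this kind rules out time $n^{o(p)}$ under the exponential time hypothesis \cite{CHKX}. It cannot justify exhaustive search, because cliques of size $p+2$ can be found in time $n^{0.8p+O(1)}$ \cite{NP}.

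\subsection{Contribution and content}

Our main result is an equivalence. The ordering problem can be solved in time $O(n^{p+2-\delta})$, or in time $O(m^{(p+3)/2-\delta})$, for some $p\ge1$ and $\delta>0$, if and only if the circuit hypothesis is false. Under that hypothesis the exponent in \eqref{upper} is optimal in every dimension. For example, finding a trilaterative ordering in the plane in time $O(n^{3.99})$ or $O(m^{2.49})$ would give an exponential speedup for satisfiability of arbitrary circuits.

Our second result concerns the constants in the perturbation bound. Let $p\ge2$ and assume SETH. Then no algorithm running in time $O(n^{p+2-\delta})$ can always select a run with subexponential constants. This holds even if the algorithm is given a laterative ordering and is promised that a run with polynomial constants exists.

Our third result shows that, under the circuit hypothesis, time $O(n^{2-\delta})$ is impossible on graphs of bounded degree. For $p\ge3$ the hard instances are geometric graphs, whose edges join exactly the pairs of points within a given radius.

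We borrow three ideas. Splitting the variables into blocks and listing the assignments of each block is standard; see P\u{a}tra\c{s}cu \& Williams \cite{PW}. The simulation of monotone circuits by threshold processes, including one-way gadgets, is familiar from the study of starting sets and target sets \cite{ADF,chen}. Finally, we need a dense graph in which nearly $n^{p+1}$ seeds can each grow without setting off the others. For this we use an integer, multipartite version of a construction of Gowers \& Janzer \cite{GJ}, which descends from that of Behrend \cite{behrend}. What we add to it is a way of reading off which seed was chosen, so that all the seeds can share one large circuit. This sharing raises the exponent from $p+1$ to $p+2$.

Section~\ref{sec:general} proves the equivalence. Section~\ref{sec:noise} treats noise, and Section~\ref{sec:geometric} treats geometric graphs. Section~\ref{sec:discussion} discusses the scope of the results.

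\section{Lower bound for finding a laterative ordering}
\label{sec:general}

\begin{theorem}
\label{thm:main}
In the context of Section~\ref{sec:setting}, the following are equivalent.
\begin{enumerate}[(i)]
\item For some $p\ge1$ and $\delta>0$, the ordering problem can be solved in time $O(n^{p+2-\delta})$.
\item For some $p\ge1$ and $\delta>0$, it can be solved in time $O(m^{(p+3)/2-\delta})$.
\item The circuit hypothesis is false.
\item There is $\delta>0$ such that, for every large enough $p$, the ordering problem can be solved in time $O(m^{(1-\delta)p/2})$.
\end{enumerate}
\end{theorem}

The proof relies on two lemmas. The first attaches a circuit to a graph. The second builds a graph whose seeds encode truth assignments.

A \emph{monotone circuit} has OR gates of arbitrary fan-in and AND gates of fan-in two, and its output is a gate. A circuit is in \emph{normal form} if it is a monotone circuit whose inputs are literals. By De Morgan's laws, any circuit can be put in normal form at the price of a constant factor in size. Constants are expressed as $\xi\wedge\neg\xi$ and $\xi\vee\neg\xi$ for a variable $\xi$.

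A \emph{cell} is an independent set of $q$ nodes. A \emph{graph with ports} is a graph $\cH$ together with a family of disjoint cells, its \emph{ports}. A set of nodes $K$ \emph{splits} a port if it contains some but not all of its nodes. If $\Phi$ is a monotone circuit with one input per port, we say that $\Phi$ \emph{accepts} or \emph{rejects} $K$ according to its value when the true inputs are the ports contained in $K$.

\begin{lemma}
\label{lem:wiring}
Let $\cH$ be a graph with ports on $N$ nodes, and let $\Phi$ be a monotone circuit of size $S$ on its ports. By adding $O(N+S)$ nodes and edges, one can build a graph $\cG$ that contains $\cH$ as an induced subgraph and has the following properties.
\begin{enumerate}[(a)]
\item Every triangle of $\cG$, and hence every spanning seed, lies in $\cH$.
\item If $\Phi$ accepts a set of nodes of $\cH$, the closure of that set in $\cG$ is all of $\cG$.
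\item If $K$ is closed in $\cH$, splits no port, and is rejected by $\Phi$, its closure in $\cG$ is not all of $\cG$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a new cell for each gate, and let $Z$ be the cell of the output gate. The inputs are represented by the ports.

A \emph{link} goes from a \emph{source} $U$, which is a port or a gate cell, to a \emph{target} $U'$ disjoint from $U$, which is a gate cell or a single node of $\cH$. It consists of a new cell $J$, its \emph{body}, and a new node $t$, its \emph{tip}. We join every node of $J$ to every node of $U$, and we join $t$ to every node of $J\cup U'$. Links are added in \emph{bundles} of $q$ with a common target:
\begin{itemize}
\item for each input of an OR gate, $q$ links from that input to the gate;
\item for each AND gate, one link from its first input and $p$ links from its second input;
\item for each gate cell other than $Z$, and for each node of $\cH$, $q$ links from $Z$ to it.
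\end{itemize}

(a) The neighborhood $U\cup\{t\}$ of a body node is independent, and so is the neighborhood $J\cup U'$ of a tip. A node of a gate cell is adjacent only to body nodes and tips. Thus no new node lies in a triangle. A spanning seed lies in a clique of $q+1\ge3$ nodes, and therefore in $\cH$.

(b) A closed set that contains the source of a link contains its body and then its tip. A closed set that contains the tips of a bundle contains its target. By induction along the circuit, the closure of an accepted set contains the cell of every true gate, and so contains $Z$. It then contains all gate cells and all nodes of $\cH$, and finally all bodies and tips.

(c) Call a port true if it lies in $K$, and call a gate cell true if its gate evaluates to true on this input. By assumption $Z$ is false. Let $K^*$ be the union of $K$, the true gate cells, the bodies and tips of the links with a true source, and the tips of the links whose target is a true gate cell. Since $K^*$ misses $Z$, it is enough to check that $K^*$ is closed. There are four kinds of nodes outside it.

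A node of $\cH$ outside $K$ has at most $p$ neighbors in $K$. Its other neighbors are body nodes of links from its port, if it has one, and tips of links from $Z$ to itself. That port and $Z$ are both false, so none of these is in $K^*$.

A node of a false gate cell has one neighbor in $K^*$ for each incoming link with a true source, and no others. There is no such link for a false OR gate, and there are at most $p$ for a false AND gate.

A body node outside $K^*$ has a false source. That source is disjoint from $K^*$, because $K$ splits no port. So the node has at most one neighbor in $K^*$, namely the tip.

A tip outside $K^*$ has its body outside $K^*$, and its target is a false gate cell or a single node. It too has at most one neighbor in $K^*$.
\end{proof}

\begin{lemma}
\label{lem:selector}
Fix $\eta>0$. Let $F$ be a circuit in normal form with $a$ variables and size $S$, and set $N:=2^{(1+\eta)a/q}$. In time $(N^2+S)(a+\log S)^{O(1)}$, one can build a graph with ports $\cH$ on $O(N)$ nodes and a monotone circuit $\Phi$ of size $O(N+S)$ with the following properties.
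\begin{enumerate}[(a)]
\item If $F$ is satisfiable, then $\Phi$ accepts the closure of some seed of $\cH$.
\item If $F$ is not satisfiable, then every seed of $\cH$ lies in a closed set that splits no port and is rejected by $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The template.} We start from a fixed graph, whose vertices we call \emph{types}. They form the sets
\[
R=\{r_1,\dots,r_q\},\qquad W_k=\{w_{k,1},\dots,w_{k,q}\},\qquad O_k=\{o_{k,1},\dots,o_{k,q}\},\qquad k\in[q].
\]
The set $R$ is a clique, each type in $W_k$ is joined to all of $R\cup O_k$, and there are no other edges. Give each type a \emph{time} by
\[
\tau(o_{k,i})=i,\qquad \tau(r_i)=q+i,\qquad \tau(w_{k,i})=(k+1)q+i.
\]
Then a type and its neighbors always have pairwise distinct times.

\emph{The graph.} Let $D:=\lceil4q^2/\eta\rceil$, $b:=\lceil a/(qD)\rceil$, $M:=2^b$ and $\Lambda:=\{0,\dots,M-1\}^D$. Let $\cK$ be the set of symmetric polynomials $\kappa(s,t)$, of degree at most $p$ in each variable, whose values on $[q]^2$ are integers between $0$ and $DM^2$. These values determine $\kappa$, so $|\cK|=O(M^{2q^2})$.

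The nodes of $\cH$ are the triples $(\kappa,h,u)$, where $\kappa\in\cK$, $h$ is a type, and $u\in\Z^D$ satisfies
\begin{equation}
\label{norm}
\|u\|^2=\kappa(\tau(h),\tau(h)).
\end{equation}
Two nodes $(\kappa,h,u)$ and $(\kappa',h',u')$ are adjacent when $\kappa=\kappa'$, the types $h$ and $h'$ are adjacent, and
\begin{equation}
\label{inner}
\langle u,u'\rangle=\kappa(\tau(h),\tau(h')).
\end{equation}
By Lagrange interpolation, the right-hand side of \eqref{norm} is $O(M^2)$. The number of nodes is therefore $O(M^{D+2q^2})=O(2^{(1+\eta/2)a/q})$. We list them by scanning a box for each $\kappa$ and $h$, and find the edges by testing all pairs.

For $\kappa\in\cK$, $i\in[q]$ and $u\in\Lambda$ with $\|u\|^2=\kappa(i,i)$, define the port
\[
P(\kappa,i,u):=\{(\kappa,o_{k,i},u):k\in[q]\}.
\]
These are disjoint cells.

\emph{Traces.} Let $\gamma:\R\to\R^D$ be a polynomial curve of degree at most $p$ such that $\kappa(s,t):=\langle\gamma(s),\gamma(t)\rangle$ belongs to $\cK$. Its \emph{trace} $K_\gamma$ is the set of those triples $(\kappa,h,\gamma(\tau(h)))$ that are nodes of $\cH$. A trace has at most one node of each type. It splits no port, and the only ports it can contain are $P(\kappa,i,\gamma(i))$, $i\in[q]$.

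Every seed lies in a trace. Indeed, its $q$ nodes have the same $\kappa$ and pairwise adjacent types, hence distinct times. Let $\gamma$ interpolate their vectors at these times. By \eqref{norm} and \eqref{inner}, the polynomials $\langle\gamma(s),\gamma(t)\rangle$ and $\kappa(s,t)$ agree on a $q\times q$ grid, so they are equal.

Every trace is closed. Indeed, suppose that a node $(\kappa,h,u)$ has $q$ neighbors in $K_\gamma$, and put $t:=\tau(h)$. The types of these neighbors are distinct and adjacent to $h$, so their times are distinct. By \eqref{inner}, the polynomial $s\mapsto\langle u,\gamma(s)\rangle-\kappa(t,s)$ has $q$ roots. As its degree is at most $p$, it vanishes identically. Taking $s=t$ gives
\[
\|u-\gamma(t)\|^2=\kappa(t,t)-2\kappa(t,t)+\kappa(t,t)=0,
\]
so the node is in $K_\gamma$.

Now take any $u_1,\dots,u_q\in\Lambda$, and let $\gamma$ be the curve of degree at most $p$ with $\gamma(i)=u_i$. Its polynomial $\kappa$ belongs to $\cK$. Since $\gamma$ has integer values at $q$ consecutive integers, it has integer values at all integers. Thus $K_\gamma$ is a full copy of the template. Its nodes with types in $R$ form a seed. The closure of this seed contains the copies of the sets $W_k$, then those of the sets $O_k$, and so all the ports $P(\kappa,i,u_i)$.

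\emph{The circuit.} After adding unused variables, split the variables of $F$ into $q$ blocks of $Db$ each, and identify the assignments of a block with $\Lambda$. To obtain $\Phi$ from $F$, replace each literal of block $i$ by the OR of all the ports $P(\kappa,i,u)$ for which $u$ makes that literal true. This adds at most $Db$ wires per port, hence $O(N)$ in all.

If $(u_1,\dots,u_q)$ satisfies $F$, the seed constructed above proves (a). For (b), place the given seed in a trace. The trace contains at most one port for each block, so the literals that it switches on are all true under a single assignment. That assignment does not satisfy $F$, so by monotonicity $\Phi$ rejects the trace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying Lemma~\ref{lem:selector} and then Lemma~\ref{lem:wiring} turns $F$ into a graph $\cG$ with
\begin{equation}
\label{size}
n=O\big(2^{(1+\eta)a/q}+S\big),\qquad m=O\big(2^{2(1+\eta)a/q}+S\big),
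\end{equation}
which is a lateration graph if and only if $F$ is satisfiable. Give it the dissimilarities of the points $x_i=(i,i^2,\dots,i^p)$, which are in general position. An algorithm for the ordering problem now decides whether $F$ is satisfiable: we let it run for its allotted time and check whether it has returned a laterative ordering.

Consider a circuit with $\ell$ variables and size $s$, and let $\theta\in\{1,2\}$. Keep $a:=\lceil q\ell/(q+\theta)\rceil$ of the variables, and let $F$ be the OR of the $2^{\ell-a}$ circuits obtained by fixing the others. Then $F$ is satisfiable if and only if the original circuit is, and its size in normal form is $S=O(2^{\theta\ell/(q+\theta)}s)$.

Assume (i), with $\delta\le1/2$ without loss of generality, and take $\theta=1$. By \eqref{size},
\begin{equation}
\label{nodes}
n=O\big(2^{(1+\eta)\ell/(p+2)}s\big).
\end{equation}
Building the input takes time at most the square of this bound times $s^{O(1)}$. The total time is therefore at most
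\[
2^{(1+\eta)(1-\delta/(p+2))\ell}s^{O(1)}.
\]
For $\eta$ small enough, this gives (iii).

Assume (ii), again with $\delta\le1/2$, and take $\theta=2$. Now $m=O(2^{2(1+\eta)\ell/(p+3)}s)$, and building the input takes time at most this bound times $s^{O(1)}$. The total time is at most
\[
2^{(1+\eta)(1-2\delta/(p+3))\ell}s^{O(1)},
\]
which gives (iii) as well.

Assume (iii), so that satisfiability can be decided in time $O(2^{(1-\delta)\ell}s^{c})$ for some absolute constants $\delta\in(0,1)$ and $c\ge1$. A seed of a given lateration graph can be named by $\lceil q/2\rceil$ oriented edges, hence by $\lceil q/2\rceil\lceil\log_2(2m)\rceil$ bits. A circuit of size $O(n^3)$ decodes these bits into the indicator vector of a set of nodes, checks that this set is a seed, performs $n$ rounds of adding all the nodes with $q$ neighbors in the set, and checks that every node has been reached. Fixing the bits one at a time, we find a spanning seed, and from it an ordering. Since $n\le m+1$, the time is
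\[
O\big(m^{(1-\delta)(p+2)/2+3c+1}\big).
\]
For large $p$ this is $O(m^{(1-\delta/2)p/2})$, which is (iv).

Finally, (iv) implies (ii), and it implies (i) because $m\le n^2$.
\end{proof}

\section{Lower bound for finding a stable run}
\label{sec:noise}

In practice a laterative ordering may be known, for example from the way in which a network was deployed. The remaining reason to search is then to find a run that is less sensitive to noise. The next result shows that the gain can be exponential, and that securing it is subject to the same lower bound.

\begin{theorem}
\label{thm:noise}
Let $p\ge2$ and assume SETH. There are constants $c,C>0$ such that, for every $\delta>0$, no algorithm performs the following task in time $O(n^{p+2-\delta})$.

The input, of bit length at most $Cn^2\log n$, consists of a lateration graph, one of its laterative orderings, a latent configuration in general position in the ball of radius $2$, and dissimilarities as in \eqref{model} with $\|\eps\|^2\le2^{-cn}$. It is promised that some run, in the sense of Section~\ref{sec:methods}, is $(n^C,n^{-C})$-stable. The task is to return a run whose error on the given dissimilarities is less than $10^{-3}$.
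\end{theorem}

Note that, for large $n$, the promised run has error at most $n^C2^{-cn}$. Note also that the algorithm is allowed to see the latent configuration.

We use two elementary lemmas.

\begin{lemma}
\label{lem:position}
Let $z_1,\dots,z_n\in\Z^p$ have coordinates bounded by a fixed power of $n$. For a large enough integer constant $k$, the points $x_i:=z_i+n^{-k}(i,i^2,\dots,i^p)$ are in general position and satisfy $\|x_i-z_i\|\le1/n$.
\end{lemma}

\begin{proof}
Replace $n^{-k}$ by a variable $\zeta$. For any $q$ indices, the determinant with rows $(1,x_i)$ is a polynomial in $\zeta$ whose coefficients are integers bounded by some $B=n^{O(1)}$. The coefficient of $\zeta^p$ is a Vandermonde determinant, so the polynomial is not zero. For $0<\zeta<1/(B+1)$, its lowest nonzero term exceeds the sum of the others in absolute value.
\end{proof}

Let $s_1:=0$, and let $s_2,\dots,s_q$ be the standard basis of $\R^p$. Call a set of $q$ points \emph{standard} if they can be matched to $s_1,\dots,s_q$ within distance $1/n$. In a run, the seed nodes have depth $0$, and the depth of any other node is one more than the largest depth of its landmarks.

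\begin{lemma}
\label{lem:shallow}
There are constants $c_0>0$ and $C_0\ge1$ such that the following holds for large $n$. Suppose that the latent points lie in the ball of radius $2$, and consider a run in which the seed and all landmark sets are standard and all depths are less than $k$. Then the run is $(nC_0^{2k},c_0C_0^{-k})$-stable.
\end{lemma}

\begin{proof}
Squared dissimilarities close to those of $s_1,\dots,s_q$ are realized by a nondegenerate simplex, which classical scaling returns up to a rigid transformation. By the Cholesky factorization, that simplex can be chosen as a smooth function of the data. Classical lateration commutes with rigid transformations, so we may assume that the seed nodes are placed within $C_0\|\eps\|$ of their latent positions.

With $q$ landmarks close to $s_1,\dots,s_q$, the minimizer of \eqref{classical} solves a uniformly invertible linear system. It is thus a Lipschitz function of the landmarks and of the squared dissimilarities, as long as the latter stay bounded, and it is exact on exact data. Hence, if the landmark errors and the noise are at most $\beta\le c_0$, the new node is placed within $C_0\beta$ of its latent position.

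By induction on the depth, every node is placed within $C_0^k\|\eps\|$ of its latent position, provided that this quantity is at most $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Take a CNF formula with $\ell$ variables and size $s$, where $\ell$ is large. Form $F$ as in the proof of Theorem~\ref{thm:main} with $\theta=1$, computing each conjunction by a balanced binary tree. Let $\cH$ and $\Phi$ be given by Lemma~\ref{lem:selector}. The depth of $\Phi$ is at most logarithmic in its size. Let $L$ be twice the sum of that size and the number of nodes of $\cH$.

\emph{The graph.} Define a graph $\cT$, disjoint from $\cH$, as follows. Start with a clique $Q$ of $q$ nodes. Add nodes $a_1,\dots,a_p,v_0$, each joined to all of $Q$. For $j=1,\dots,L$, add a node $v_j$ joined to $a_1,\dots,a_p,v_{j-1}$. Finally, add a port $P_0$, each node of which is joined to $a_1,\dots,a_p,v_L$.

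Let $\cG$ be obtained by applying Lemma~\ref{lem:wiring} to $\cH\cup\cT$ and the circuit $\Phi\vee P_0$. Then $n\asymp L$, with constants that depend only on $p$, and \eqref{nodes} holds. The closure of $Q$ contains $P_0$, so $Q$ is a spanning seed. We supply an ordering that starts with it. If the formula is not satisfiable, then Lemmas~\ref{lem:selector}(b) and~\ref{lem:wiring}(c) show that no seed in $\cH$ is spanning.

\emph{The dissimilarities.} Put the nodes of types $r_i$ and $w_{k,i}$ at $s_i$, and those of type $o_{k,i}$ at $s_k$. Put $a_i$ at $s_i$ and $v_j$ at $(-1)^js_q$. The remaining nodes are partitioned into sets of size $q$: the clique $Q$, the port $P_0$, the gate cells, the bodies, and the sets of tips of the bundles. Put each of these sets at $s_1,\dots,s_q$. Then perturb all the points as in Lemma~\ref{lem:position}. Each of the sets just listed, and each port, is standard.

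Set $\eps_{v_0v_1}:=2^{-L/2}$, and let all other edges be noiseless. Then $\|\eps\|^2=2^{-L}\le2^{-cn}$ for a suitable $c$. One number in the input has $O(n)$ bits, and the others have $O(\log n)$ bits.

\emph{If the formula is satisfiable, the promise holds.} Start from the seed found in the proof of Lemma~\ref{lem:selector}(a), and place its copy of the template in two rounds. Continue as in the proof of Lemma~\ref{lem:wiring}(b), placing bodies from their sources, tips from their bodies, and targets from the tips of a bundle. Each level of the circuit adds three to the depth. Once $Z$ is placed, all the remaining nodes, including those of $\cT$, are placed within five more rounds. The seed and all the landmark sets are standard, and the depth is $O(\log n)$. By Lemma~\ref{lem:shallow}, this run is $(n^C,n^{-C})$-stable for a constant $C$ that depends only on $p$.

\emph{Every run with its seed in $\cT$ has error greater than $10^{-3}$.} Let
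\[
B_j:=Q\cup\{a_1,\dots,a_p,v_0,\dots,v_j\}.
\]
A clique of $\cT$ that is not contained in $B_0$ has at most three nodes. As $q+1\ge4$, the seed of the run lies in $B_0$. For $1\le j\le L$, the only node of $\cG$ outside $B_{j-1}$ with $q$ neighbors in $B_{j-1}$ is $v_j$. It is therefore the first node outside $B_{j-1}$ to be placed, and its landmarks are exactly $a_1,\dots,a_p,v_{j-1}$.

The nodes placed before $v_1$ lie in $B_0$ and use noiseless data, so we may assume that they are placed at their latent positions. They include $a_1,\dots,a_p,v_0$. Let $\nu$ be a unit normal to the hyperplane through $x_{a_1},\dots,x_{a_p}$, and let $h_j$ be the signed height of $x_{v_j}$ above that hyperplane. For large $n$ and the appropriate sign of $\nu$, we have $|h_j-(-1)^j|\le0.1$ for all $j$.

As long as the landmarks of $v_j$ are affinely independent, all the terms of \eqref{classical} vanish. Those for $a_1,\dots,a_p$ give $y_{v_j}=x_{v_j}+e_j\nu$ for some $e_j\in\R$, and $\mu=(h_j+e_j)^2-h_j^2$. The term for $v_{j-1}$ gives
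\[
(h_j+e_j-h_{j-1}-e_{j-1})^2-(h_j-h_{j-1})^2-\eps_{v_{j-1}v_j}=(h_j+e_j)^2-h_j^2,
\]
that is,
\begin{equation}
\label{recursion}
e_j=\frac{(2h_{j-1}-2h_j+e_{j-1})\,e_{j-1}-\eps_{v_{j-1}v_j}}{2(h_{j-1}+e_{j-1})},\qquad e_0=0.
\end{equation}
In particular, $2^{-L/2}/2.2\le|e_1|\le0.1$. If $j\ge2$ and $|e_{j-1}|\le0.1$, then the landmarks of $v_j$ are affinely independent, and \eqref{recursion} yields
\[
\sqrt2\,|e_{j-1}|\le\frac{3.5}{2.4}\,|e_{j-1}|\le|e_j|\le\frac{4.5}{1.6}\,|e_{j-1}|\le3|e_{j-1}|.
\]
If we had $|e_j|\le0.1$ for all $j\le L$, we would get $|e_L|\ge2^{-1/2}/2.2>0.3$, which is absurd. So there is a first $j$ with $|e_j|>0.1$, and it satisfies $|e_j|\le0.3$. For this $j$,
\[
\big|\,\|y_{v_j}-y_{a_1}\|^2-\|x_{v_j}-x_{a_1}\|^2\big|=|e_j|\,|2h_j+e_j|\ge0.15.
\]
The two distances are at most $1.4$ and $1.1$, so they differ by at least $0.06$. Whatever the rigid transformation, the nodes $v_j$ and $a_1$ then contribute at least $0.06^2/2>10^{-3}$ to the error.

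\emph{Conclusion.} Suppose that an algorithm performs the task in time $O(n^{p+2-\delta})$, with $\delta\le1/2$. Run it on this input for its allotted time, and accept if it returns a run whose seed lies in $\cH$. If the formula is satisfiable, the promise holds and the seed cannot lie in $\cT$, so we accept by Lemma~\ref{lem:wiring}(a). Otherwise there is no such run. By \eqref{nodes}, we have decided satisfiability in time $2^{(1+\eta)(1-\delta/(p+2))\ell}s^{O(1)}$. For small $\eta$ this contradicts SETH.
\end{proof}

\section{Geometric graphs}
\label{sec:geometric}

The graphs used so far have nodes of very large degree, and their edges bear no relation to the latent points. The networks that motivate \cite[Sec 4]{AV} are \emph{geometric graphs}, in which two nodes are adjacent exactly when their latent points are within a given radius. When the degrees are bounded, exhaustive search takes quadratic time, and we show that this exponent is optimal too.

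\begin{theorem}
\label{thm:geometric}
Assume the circuit hypothesis, and let $p\ge1$ and $\delta>0$. The ordering problem cannot be solved in time $O(n^{2-\delta})$ on graphs of maximum degree less than $7(p+1)$. If $p\ge3$, this remains true when the graph is also required to be a geometric graph on its latent configuration.
\end{theorem}

The links of Lemma~\ref{lem:wiring} contain no seeds, whereas the wires we now use are made of cliques, so that each of them contains seeds. We neutralize these by arranging that no wire can do anything on its own.

\begin{proof}
Consider a circuit with $\ell$ variables and size $s$. Write an assignment as $(\alpha,\beta)$, where $\alpha$ has $\lceil\ell/2\rceil$ bits. For each $\beta$, let $F_\beta$ be the resulting circuit in $\alpha$. We take it in normal form, of size $O(s)$, and with the two inputs of each AND gate distinct.

\emph{A system of rules.} The \emph{global symbols} are the literals in $\alpha$ and two further symbols $P$ and $Z$. The \emph{local symbols} are a symbol $X_\alpha$ for each $\alpha$, and the gates of the circuits $F_\beta$. A rule $(U,U'\to V)$ derives $V$ from $U$ and $U'$. The rules are grouped in modules.
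\begin{itemize}
\item The module of $\alpha$ has the rules $(X_\alpha,X_\alpha\to P)$ and $(Z,P\to X_\alpha)$, and the rule $(X_\alpha,X_\alpha\to\lambda)$ for each literal $\lambda$ that is true under $\alpha$.
\item The module of $\beta$ has the rule $(f,f'\to g)$ for each AND gate $g$ of $F_\beta$ with inputs $f,f'$, and the rule $(f,P\to g)$ for each input $f$ of an OR gate $g$. It also has $(g,P\to Z)$ for the output gate $g$, and $(Z,P\to g)$ for every gate $g$.
\end{itemize}
Nothing new can be derived from a single symbol, unless that symbol is some $X_\alpha$. From $X_\alpha$ we derive $P$, the true literals and the true gates. If all the $F_\beta(\alpha)$ are false, the process stops there. Otherwise we derive $Z$, then all local symbols, and then all literals. Hence the circuit is satisfiable if and only if all the symbols can be derived from a single one.

\emph{A layout in $\Z^3$.} Number the rules consecutively, module by module. There are $O(2^{\ell/2}s)$ of them. Give each symbol a positive integer \emph{track} of size $O(s)$, in such a way that two symbols share a track only if they are local symbols of different modules. Call two sites of $\Z^3$ adjacent if they are at distance $1$.

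A symbol with track $i$, mentioned first in rule $j_0$ and last in rule $j_1$, receives the \emph{line}
\[
\{(\xi,2i,0):6j_0-2\le\xi\le6j_1+2\}.
\]
Its \emph{arm} at abscissa $\xi$ is the set
\[
\{(\xi,2i,1)\}\cup\{(\xi,k,2):0\le k\le2i\}.
\]
If rule $j$ is $(U,U'\to V)$, we give $U$, $V$ and $U'$ arms at abscissas $6j-2$, $6j$ and $6j+2$, respectively. We also add two \emph{valves}, at the sites $(6j-1,0,2)$ and $(6j+1,0,2)$.

The \emph{region} of a symbol is the union of its line and its arms, and it is connected. Different arms have different even abscissas. Different lines are at distance at least $2$, and an arm is adjacent to no line but its own. Distinct regions are therefore disjoint and not adjacent. Each valve is adjacent to exactly two occupied sites, the ends of the two arms on either side of it.

Place $q$ nodes at each site of a region, one node at each valve $(6j-1,0,2)$, and $p$ nodes at each valve $(6j+1,0,2)$. Join two nodes if their sites are equal or adjacent. The resulting graph $\cG$ has degrees less than $7q$. It has $n=2^{\ell/2}s^{O(1)}$ nodes and can be built in time of the same form.

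\emph{Closures follow the rules.} A closed set that contains all the nodes at one site of a region contains the whole region and the adjacent valves. If rule $j$ is $(U,U'\to V)$ and a closed set contains the regions of $U$ and $U'$, then it contains the $q$ nodes at the two valves of that rule. It thus contains the nodes at $(6j,0,2)$, and so the region of $V$.

Conversely, let $\Sigma$ be a set of symbols from which nothing new can be derived. Let $K$ consist of the nodes in their regions and in the adjacent valves. We claim that $K$ is closed. A valve node outside $K$ has no neighbor in $K$. A node in the region of a symbol $V\notin\Sigma$ has neighbors in $K$ only in valves. It can have more than $p$ of them only if it sits at $(6j,0,2)$, for a rule $j$ of the form $(U,U'\to V)$, and both valves of that rule are in $K$. As $V\notin\Sigma$, this forces $U,U'\in\Sigma$, contrary to the choice of $\Sigma$.

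The lattice has no triangles, so a seed occupies one site or two adjacent sites. Valves hold at most $p$ nodes and are not adjacent to each other, so one of these sites belongs to a region. Each node at that site is either in the seed or adjacent to all of it. It follows that the seed has the same closure as that region. As every region contains a seed, $\cG$ is a lateration graph if and only if the circuit is satisfiable.

\emph{The configuration.} If $p\ge3$, regard $\Z^3$ as a subset of $\Z^p$, put each node at its site, and apply Lemma~\ref{lem:position}. For $n\ge20$, adjacent nodes are at distance at most $1.1$, and all other pairs are at distance at least $\sqrt2-0.1>1.3$. So $\cG$ is the geometric graph of radius $1.2$ on a configuration in general position. If $p\le2$, use $x_i=(i,\dots,i^p)$.

As in the proof of Theorem~\ref{thm:main}, an algorithm running in time $O(n^{2-\delta})$, with $\delta\le1$, decides satisfiability in time $2^{(1-\delta/2)\ell}s^{O(1)}$. This contradicts the circuit hypothesis.
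\end{proof}

\section{Discussion}
\label{sec:discussion}

Our results indicate that the exhaustive search in the procedure of \cite{AV} is inherent to sequential lateration from a clique. They are conditional, and Theorem~\ref{thm:main} shows that this cannot be helped for the main bound: proving it in all dimensions is the same as proving the circuit hypothesis. They are also worst-case results, and say nothing about random geometric graphs.

The bounds concern sequential lateration and do not extend to localization by other means. A lateration framework in general position is universally rigid, so it can be recovered by semidefinite programming without an ordering ever being found \cite{ZSY,ATY}. Likewise, Theorem~\ref{thm:noise} is specific to classical lateration, through \eqref{recursion}, and places no limit on stress minimization.

Two questions remain. The first is the exact exponent in terms of $n$ on dense graphs. There a closure may take time of order $n^2$, so the direct implementation of the search is only guaranteed to run in time $O(n^{p+3})$, against our lower bound of $n^{p+2-o(1)}$. In terms of $m$, and for bounded degree, the exponents match. The second is whether Theorem~\ref{thm:geometric} holds for geometric graphs in the plane, as our layout uses the third dimension to let wires cross.

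\end{document}
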